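# On the Worst-Case Price of Privacy for Language Generation: A Zero–One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A language generator sees $n$ i.i.d. strings from a distribution whose support is an unknown language in a known collection. It must output a string of that language that is not in the sample. Li, Han, Jiang and Gao showed that differential privacy (DP) costs little for this task when the collection is countable and the witness index is finite. We show that without these assumptions privacy can make the task impossible, and we determine exactly for which privacy parameters.

For every schedule $(\varepsilon_n,\delta_n)$ with $\liminf_n\big(\delta_n+e^{\varepsilon_n}/(n\log n)\big)=0$, we construct an uncountable collection on which a non-private generator has vanishing error for every realizable distribution. Yet for every private generator, some fixed realizable distribution drives the error to 1 along a subsequence of sample sizes. This covers every constant $\varepsilon$ with any $\delta_n\to0$. Conversely, if the limit inferior is positive, every collection with a consistent generator has private generators of arbitrarily small asymptotic error. For pure DP with replacement neighbors, consistency is preserved for all collections if and only if $\varepsilon_n\ge\log n+\log\log n-O(1)$. The obstruction is novelty: identification stays consistent at every fixed $\varepsilon>0$.

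## 1 Introduction

For a fixed distribution on a countable domain, differential privacy [Dwork et al., 2006] usually affects only the speed of learning. One can estimate the distribution privately and run any non-private algorithm on a small synthetic sample. Language generation does not fit this argument. Its output must avoid the actual training sample, whose contents are what privacy protects.

Gold [1967] formalized language learning as identification in the limit. Kleinberg and Mullainathan [2024] introduced generation, in which the learner only has to produce an unseen string of the target language. Kalavasis et al. [2025] studied both tasks with i.i.d. data, and Høgsgaard and Pabbaraju [2026] treated the agnostic case.

Li et al. [2026a] added privacy to this statistical model. For generation they assume a countable collection, a language contained in the support, and a finite *witness index*: one finite set of strings exposes every language that leaves the support. Given suitable public side information, approximate DP keeps the exponential non-private rate, and pure DP loses a factor $\min\{1,\varepsilon\}$ in the exponent. Their extended version removes the side information, at the cost of a rate $e^{-o(n)}$ under pure DP.

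Their assumptions are inherited from one particular non-private algorithm. The strongest extension of their results would assume only that some non-private algorithm succeeds. We therefore ask:

*At which privacy levels can every successful language generator be made private?*

### 1.1 Main Results

We consider arbitrary collections of infinite languages and *realizable* distributions, whose support is a member of the collection. The *asymptotic error* of a generator is the supremum, over such distributions, of the limit superior of its error. A generator is *consistent* if this is zero. Neighboring samples differ by the replacement of one entry.

**Theorem 1.1** (Zero–One Law)**.** *Let $(\varepsilon_n,\delta_n)$ be any privacy schedule, and put*
$$\pi_n:=\delta_n+\frac{e^{\varepsilon_n}}{n\log n}.$$

*(a) If $\liminf\pi_n=0$, there is an uncountable collection, depending on the schedule, that has a consistent generator but on which every $(\varepsilon_n,\delta_n)$-DP generator has asymptotic error 1.*

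*(b) If $\liminf\pi_n>0$, every collection with a consistent generator has, for each $\eta>0$, an $(\varepsilon_n,\delta_n)$-DP generator of asymptotic error at most $\eta$.*

*(c) Every collection with a consistent generator has a consistent $(\varepsilon_n,0)$-DP generator if and only if $\varepsilon_n\ge\log n+\log\log n-O(1)$.*

Table 1: Asymptotic generation error for arbitrary collections and realizable distributions.

| Privacy level | Non-private error | Private error | Result |
|---|---|---|---|
| $\varepsilon_n\ge\log(n\log n)-O(1)$, $\delta=0$ | $\beta$ | at most $\beta$ | Theorem 4.2 |
| $\varepsilon=0$, constant $\delta\in(0,1)$ | below $\beta$, where $\beta\le1/8$ | at most $4\beta\log(3/\delta)$ | Theorem 4.5 |
| $\liminf\pi_n=0$ | $0$ | $1$ on some collection | Theorem 5.3 |

Taking $\varepsilon_n=\log n$ and $\delta_n=1/\log n$ gives one collection that defeats every generator with constant $\varepsilon$ and polynomially small $\delta$. So the conclusion that approximate DP is free does not extend to all generatable collections, even if every rate requirement is dropped. The paper has three parts.

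- **DP Identification (Section 3).** A standard argument shows that identification meets no such barrier.
- **DP Generation (Section 4).** We give two reductions from an arbitrary non-private generator. The pure-DP reduction feeds the generator its own outputs and checks them against the sample with $o(n)$ noisy membership queries. The approximate-DP reduction restricts the generator to a sparse random set obtained by minimax duality.
- **Lower Bound (Section 5).** We build a tree in which reaching new valid strings requires a generator to disclose which strings occurred exactly once. The bound persists if a trusted curator removes training strings from the private output.

**Why the threshold is $n\log n$.** The hard instance has two groups of strings. In the first, the generator must recognize order $n$ once-seen strings with a false-positive rate of order $1/n$. In the second, expected counts are of order $\log n$, and it may miss only an $O(1/\log n)$ fraction of the once-seen strings. A single replacement moves a record from the second group to the first, so the two likelihood ratios multiply. Our pure-DP algorithm has essentially these two error rates.

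### 1.2 Related Work

**Private Language Generation.** Besides Li et al. [2026a], the closest work is by Mehrotra et al. [2026] and Wang and Ye [2026]. The former show that every countable collection is generatable in the limit under pure DP. The latter characterize private *uniform* generation with success probability one, and separate it from its non-private counterpart. Their separation concerns a sample size that must serve all targets, and it already occurs for countable collections. Our lower bound lets the sample size depend on the distribution and rules out every asymptotic error below 1.

**Private Learning and Consistency.** Some PAC learnable classes are not privately PAC learnable [Alon et al., 2019]. When rates may depend on the distribution, however, Bousquet et al. [2022] obtain private Bayes consistency. For ordinary learning problems, subsampling gives $(0,\delta_n)$-DP consistency whenever $n\delta_n\to\infty$ [Wang et al., 2016]. Theorem 1.1 shows that the analogous statements fail for generation.

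**Techniques.** Lemma 4.4 adapts the normalization of Li et al. [2026b, Theorem 3.1] to randomized outputs. It descends from the locking sequences of Blum and Blum [1975]. Passing between enumerations and distributions goes back to Angluin [1988], and our noisy queries are a form of randomized response [Warner, 1965]. Once-seen examples also drive the memorization lower bounds of Feldman [2020] and Brown et al. [2021].

## 2 Preliminaries

**Notation.** Logarithms are natural. The universe is $\mathcal U=\{u_1,u_2,\dots\}$. A *list* is a finite sequence of distinct strings. A list $\tau$ *extends* $\sigma$ if $\sigma$ is a prefix of $\tau$, possibly all of it. In set expressions, a list or a sample stands for its set of entries.

### 2.1 Language Generation

A *language* is an infinite subset of $\mathcal U$, and a *collection* $\mathcal C$ is any nonempty family of languages. A *generator* $\mathcal A$ is a randomized map $\mathcal U^n\to\mathcal U$ for each $n$. Its error and asymptotic error are
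$$\mathrm{GenErr}(\mathcal A,\mathcal D,n):=\Pr_{S\sim\mathcal D^n}\big[\mathcal A(S)\notin\operatorname{supp}(\mathcal D)\setminus S\big],$$
$$\mathrm{Err}(\mathcal A,\mathcal C):=\sup_{\mathcal D:\ \operatorname{supp}(\mathcal D)\in\mathcal C}\ \limsup_{n\to\infty}\ \mathrm{GenErr}(\mathcal A,\mathcal D,n).$$

### 2.2 Differential Privacy

An algorithm on $\mathcal U^n$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal A(S)\in\mathcal F]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal F]+\delta$$
for every event $\mathcal F$ and all $S,S'$ that differ in one entry. It is *$\varepsilon$-DP* if $\delta=0$. A generator is $(\varepsilon_n,\delta_n)$-DP if this holds at every sample size $n$.

Post-processing preserves DP. Adding independent Laplace noise $\mathrm{Lap}(\Delta/\varepsilon)$ to each coordinate of a statistic of $\ell_1$-sensitivity $\Delta$ is $\varepsilon$-DP [Dwork et al., 2006]. A generator may return $u_1$ at finitely many sample sizes without changing its asymptotic error, so we only verify privacy for large $n$.

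## 3 Differentially Private Language Identification

The following standard observation, in the spirit of Bousquet et al. [2022], covers every loss that does not refer to the sample. Examples are the excess identification risk and the indicator of naming the wrong language.

**Proposition 3.1** (Sample-Independent Losses)**.** *Let $\ell(\mathcal D,o)\in[0,1]$ be a loss, let $\mathcal A$ be an algorithm, and fix $\varepsilon>0$. There is an $\varepsilon$-DP algorithm $\mathcal A'$ such that, for every distribution $\mathcal D$ on $\mathcal U$ and $S\sim\mathcal D^n$,*
$$\limsup_n\mathbb E\,\ell(\mathcal D,\mathcal A'(S))\le\limsup_n\mathbb E\,\ell(\mathcal D,\mathcal A(S)).$$

*Proof.* Let $k=\lceil n^{1/4}\rceil$. Release the empirical frequencies of $u_1,\dots,u_k$ with $\mathrm{Lap}(2/(\varepsilon n))$ noise, obtaining $\tilde p$. Let $\widehat{\mathcal D}$ be an $\ell_1$-nearest distribution on these strings, and put $\Delta=\|\tilde p-\widehat{\mathcal D}\|_1+n^{-1/8}$. Run $\mathcal A$ on $m=\lceil\Delta^{-1/2}\rceil$ draws from $\widehat{\mathcal D}$. This is $\varepsilon$-DP.

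The sum $\sum_{i\le k}|\tilde p_i-\mathcal D(u_i)|$ has expectation $O(n^{-1/4})$, so it is at most $n^{-1/8}$ with probability tending to 1. On this event, the tail mass $T=\sum_{i>k}\mathcal D(u_i)$ satisfies $T\le\Delta\le T+2n^{-1/8}$, and $\|\widehat{\mathcal D}-\mathcal D\|_1\le2\Delta$. Hence $m\to\infty$, while the total variation distance between $\widehat{\mathcal D}^m$ and $\mathcal D^m$ is at most $m\Delta\to0$. □

## 4 Differentially Private Language Generation

Both reductions run the given generator on inputs that are not i.i.d. We first convert it into a rule that works along every enumeration of the target.

**Lemma 4.1** (List Rule)**.** *For every generator $\mathcal A$, one can assign to each list $\sigma$ a finitely supported distribution $\nu_\sigma$ on $\mathcal U\setminus\sigma$ with the following property. For every collection $\mathcal C$, every $L\in\mathcal C$, and every repetition-free enumeration $y_1,y_2,\dots$ of $L$,*
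$$\limsup_{k\to\infty}\ \nu_{(y_1,\dots,y_k)}(\mathcal U\setminus L)\le\mathrm{Err}(\mathcal A,\mathcal C).$$

The proof is in Appendix A. We fix this rule for the rest of the section.

### 4.1 Pure DP Generation

The reduction grows a list by proposing strings and asking whether they occur in the sample. Sample entries receive random time stamps and become visible in rounds. This lets us compare the runs at all sample sizes with one infinite run, to which Lemma 4.1 applies. Fix a function $a:\mathbb N\to\mathbb N$ that takes every value infinitely often.

**Algorithm 1** $\mathrm{Scan}(J,p)$

**Require:** Time-stamped strings. Write $Y_j$ for the set of strings that have a stamp at most $j^2$.

1. Start with the empty list $\sigma$ and $t=0$.
2. For each round $j=1,\dots,J$, perform the following step at least once, and repeat it until $t\ge j\sqrt{|\sigma|+j}$.
   - Increase $t$ by one.
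   - In the first step of the round, let $q_t$ be the first string among $u_{a(j)},u_{a(j)+1},\dots$ that is outside $\sigma$. In later steps, draw $q_t\sim\nu_\sigma$.
   - Toss a fresh coin with heads probability $p$. If $q_t\in Y_j$ or the coin shows heads, *accept* $q_t$ by appending it to $\sigma$.
3. Return $q_t$ for a uniformly random step $t$ of round $J$.

Every round ends, because $|\sigma|\le t$.

**Algorithm 2** Pure DP Generation $\mathcal A^{\rm pure}_c$

**Require:** $S=(x_1,\dots,x_n)$ and a constant $c>0$.

1. Let $h=\lceil\sqrt n\rceil$, and let $N$ be the number of distinct strings among $x_1,\dots,x_h$. Let $\hat\kappa$ be $(N+\mathrm{Lap}(1))/h+h^{-1/4}$, clipped to $[h^{-1/4},1]$.
2. Set $\rho=\hat\kappa^{1/4}$, $\gamma=\rho/\log n$, $p=1/(c\rho n)$ and $J=\lfloor\sqrt{(1-2\gamma)n}\rfloor$.
3. Let $\Gamma$ be a sum of $n-h+1$ independent exponential variables of mean 1. If $J^2>(1-\gamma)\Gamma$, return $u_1$.
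4. Give $x_{h+1},\dots,x_n$ independent uniform stamps in $[0,\Gamma]$, and return $\mathrm{Scan}(J,p)$.

**Theorem 4.2** (Pure DP Generation)**.** *Let $\mathcal A$ be any generator and let $c>0$. For all $n$ above a threshold depending only on $c$, Algorithm 2 is $\log(cn\log n)$-DP. For every collection $\mathcal C$,*
$$\mathrm{Err}(\mathcal A^{\rm pure}_c,\mathcal C)\le\mathrm{Err}(\mathcal A,\mathcal C).$$

*Proof idea.* A record stays invisible with probability at least $\gamma$, and an absent string is accepted with probability $p$. The likelihood ratio is therefore at most $1/(\gamma p)=cn\log n$. A sample from a fixed distribution has $o(n)$ distinct strings, so the scan is short enough that false acceptances are unlikely. The stopping rule makes almost all proposals in the last round rejections. A rejected string has mass $O(\log n/n)$ with high probability, so the $o(n/\log n)$ invisible records are unlikely to contain it. The full proof is in Appendix B.1.

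### 4.2 Approximate DP Generation

Subsampling the records does not suffice even for constant $\delta$, since a string that is new for a subsample may occur in the full sample. We subsample the universe instead. If the generator reads only $S\cap R$ and outputs a string of $R\setminus S$, then records outside $R$ have no influence. The difficulty is to find a sparse random set $R$ inside which the generator can keep working.

Fix $\delta\in(0,1)$ and $\beta$ with $\mathrm{Err}(\mathcal A,\mathcal C)<\beta\le1/8$. Put $\alpha=4\beta\log(3/\delta)$.

**Definition 4.3** (Closed Sets, Free Lists and Filters)**.**

- A set $R\subseteq\mathcal U$ is *$\theta$-closed at $\sigma$* if $\sigma\subseteq R$ and $\nu_\tau(R)\ge1-\theta$ for every list $\tau\subseteq R$ extending $\sigma$.
- A list $\sigma$ is *free* if, for every finite $E\subseteq\mathcal U$, some finitely supported distribution $\mu$ on $\mathcal U\setminus E$ satisfies $\mu(R)\ge1-\alpha$ for all $R$ that are $\beta$-closed at $\sigma$.
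- For a finite set $P$, a *filter* for $(\sigma,P)$ is a random set $R$ that is always $\frac12$-closed at $\sigma$ and satisfies $\Pr[x\in R]\le\delta/3$ for every $x\notin P$.

**Lemma 4.4** (Locking)**.** *There is a map from finite sets $P$ to lists $\sigma(P)\subseteq P$ with the following property. Each $L\in\mathcal C$ has a list $\sigma^\star$ at which it is $\beta$-closed, and a finite set $F\subseteq L$, such that $\sigma(P)$ extends $\sigma^\star$ whenever $F\subseteq P\subseteq L$.*

**Algorithm 3** Approximate DP Generation $\mathcal A^{\rm apx}_{\beta,\delta}$

1. Choose $\lceil\sqrt n\rceil$ positions of $S$ uniformly without replacement. Let $P$ be the set of strings at these positions.
2. Let $\sigma$ be the longest prefix of $\sigma(P)$ such that $\sigma$ is free or $(\sigma,P)$ has a filter. If there is none, return $u_1$.
3. If $\sigma$ is free, take $n^2$ distributions $\mu$ as in Definition 4.3 with pairwise disjoint supports, and return a draw from their average.
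4. Otherwise draw $R$ from a filter for $(\sigma,P)$. Let $\tau$ be $\sigma$ followed by $(S\cap R)\setminus\sigma$ in the order of $\mathcal U$. Return a draw from $\nu_\tau$ conditioned on $R$.

The distributions in step 3 and the filter in step 4 are fixed in advance for each $(\sigma,P,n)$.

**Theorem 4.5** (Approximate DP Generation)**.** *Let $\delta\in(0,1)$ and $\mathrm{Err}(\mathcal A,\mathcal C)<\beta\le1/8$. Algorithm 3 is $(0,\delta)$-DP whenever $\lceil\sqrt n\rceil/n\le\delta/3$, and*
$$\mathrm{Err}(\mathcal A^{\rm apx}_{\beta,\delta},\mathcal C)\le4\beta\log(3/\delta).$$

*Proof idea.* If a list is not free, minimax duality gives a random $\beta$-closed set that misses each string, apart from finitely many, with probability at least $\alpha$. Intersecting about $1/(2\beta)$ independent copies gives a sparse set that is still $\frac12$-closed. The exceptional strings that belong to the target eventually appear in $P$. The full proof is in Appendix B.2.

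## 5 Lower Bound for DP Generation

We first analyze a finite gadget, and then arrange copies of it in a tree.

### 5.1 The Two-Block Gadget

Fix an integer $K\ge2$ and a weight $w\in(0,1/2)$. For a sample size $n$, define
$$V_1=\Big\lceil\frac{wn}{16K^2}\Big\rceil,\qquad V_2=\Big\lceil\frac{4wn}{\log n}\Big\rceil,$$
and, for $b\in\{1,2\}$,
$$\lambda_b=\frac{wn}{V_b},\qquad z_b=V_be^{-\lambda_b},\qquad r_b=\lceil Kz_b\rceil,\qquad g_b=Kr_b.$$
As $n\to\infty$ with $K$ and $w$ fixed,
$$\lambda_1\to16K^2,\qquad \lambda_2=\tfrac14\log n-o(1),\qquad z_1=\Theta(n),\qquad z_2=\Theta(n^{3/4}/\log n).$$
In particular, for all large $n$,
$$g_b\le2K^2z_b\le\lambda_bz_b/4\le V_b. \tag{1}$$

**Definition 5.1** (Gadget)**.** A *$(K,w,n)$-gadget* consists of disjoint blocks of strings $B_1,B_2$ with $|B_b|=V_b+r_b$. A *hole set* $H$ consists of $r_b$ strings from each block $B_b$. A *cover* $G$ consists of $g_b$ strings from each block $B_b$.

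In the *gadget experiment*, $H$ is a uniformly random hole set and $S\sim\mathcal D_H^n$. The distribution $\mathcal D_H$ gives mass $w/V_b$ to each string of $B_b\setminus H$ and no mass to $H$. Its remaining mass lies outside the gadget and is distributed in a way that does not depend on $H$.

**Lemma 5.2** (Gadget Bounds)**.** *There are a constant $C$ and a sequence $\eta_n\to0$, depending only on $K$ and $w$, such that the following hold in the gadget experiment for all large $n$.*

*(a) Every algorithm, private or not, outputs a string of $(B_1\cup B_2)\setminus(H\cup S)$ with probability at most $2/K$.*

*(b) Every $(\varepsilon,\delta)$-DP algorithm that outputs a cover $G$ satisfies*
$$\Pr[H\subseteq G]\le C\Big(\delta+\frac{e^\varepsilon}{n\log n}\Big)+\eta_n.$$

*Proof.* Let $Z_b=B_b\setminus(H\cup S)$, and let $T_b$ be the set of strings of $B_b$ that occur exactly once in $S$. Then $\mathbb E|Z_b|\le z_b\le r_b/K$.

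**Step 1: Unseen strings are mostly holes.** All hole sets disjoint from $S$ give $S$ the same likelihood. So, given $S$, the holes in $B_b$ form a uniform $r_b$-subset of its $|Z_b|+r_b$ unseen strings. In particular, $|Z_b|$ is determined by $S$. Any $j$ specified unseen strings of $B_b$ all lie in $Z_b$ with conditional probability at most $\theta_b^j$, where $\theta_b=|Z_b|/(|Z_b|+r_b)$.

The output of an algorithm is independent of $H$ given $S$. Taking $j=1$ and using $\mathbb E\,\theta_b\le1/K$ proves (a).

For (b), let $W$ be the event $H\subseteq G$. Condition on $S$ and $G$, and let $j$ be the number of unseen strings in $B_b\setminus G$. On $W$, all of them lie in $Z_b$. Since $j\theta_b^j\le\sum_{i\ge1}\theta_b^i=|Z_b|/r_b$, we obtain
$$\mathbb E\big[\mathbf 1_W\,|Z_b\setminus G|\big]\le1. \tag{2}$$

**Step 2: Moving one record between the blocks.** Fix $H$, a string $x\in B_2\setminus H$ and a string $y\in B_1\setminus H$. Consider the samples in which $x$ occurs once and $y$ is absent. Replacing $x$ by $y$ maps them bijectively to the samples in which $y$ occurs once and $x$ is absent. It sends each sample to a neighbor and multiplies its probability by $\lambda_1/\lambda_2$.

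Apply DP to each such pair, with the output event $\{H\subseteq G,\ x\in G,\ y\notin G\}$. Weight each inequality by the probability of the modified sample. Summing over samples, $x$ and $y$, and averaging over $H$, gives
$$\mathbb E\big[\mathbf 1_W|T_1\setminus G|\,|Z_2\cap G|\big]\le\frac{\lambda_1}{\lambda_2}\Big(e^\varepsilon\,\mathbb E\big[\mathbf 1_W|Z_1\setminus G|\,|T_2\cap G|\big]+\delta\,\mathbb E\big[|Z_1||T_2|\big]\Big). \tag{3}$$
By (1) and (2), the first expectation on the right is at most $g_2\le2K^2z_2$. For large $n$, the second is
$$V_1V_2\lambda_2\Big(1-\frac{\lambda_1+\lambda_2}{n}\Big)^{n-1}\le2\lambda_2z_1z_2.$$

**Step 3: Success makes the left side of (3) large.** We have $\mathbb E|T_1|=(1+o(1))\lambda_1z_1$ and $\mathbb E|Z_2|=(1+o(1))z_2$. Both means are $\omega(\sqrt n)$, and one record changes either count by at most 2. By McDiarmid's inequality, with probability $1-o(1)$,
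$$|T_1|\ge\lambda_1z_1/2\quad\text{and}\quad|Z_2|\ge z_2/2.$$
By (2) and Markov's inequality, the probability that $W$ holds and $|Z_2\setminus G|>z_2/4$ is at most $4/z_2$.

Outside these exceptional events, whose total probability is at most some $\eta_n\to0$, the event $W$ implies
$$|T_1\setminus G|\ge\lambda_1z_1/2-g_1\ge\lambda_1z_1/4\quad\text{and}\quad|Z_2\cap G|\ge z_2/4.$$
The left side of (3) is therefore at least $(\Pr[W]-\eta_n)\lambda_1z_1z_2/16$. Rearranging,
$$\Pr[W]\le\eta_n+\frac{32K^2e^\varepsilon}{\lambda_2z_1}+32\delta.$$
Since $\lambda_2z_1=\Theta(n\log n)$, part (b) follows. □

### 5.2 The Hard Collection

**Theorem 5.3** (Lower Bound for DP Generation)**.** *Suppose $\liminf\pi_n=0$. There are a collection $\mathcal C$, sample sizes $n_1<n_2<\cdots$, and a random distribution $\mathcal D$ with $\operatorname{supp}(\mathcal D)\in\mathcal C$, such that:*

*(a) $\mathcal C$ has a consistent generator;*

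*(b) for every $(\varepsilon_n,\delta_n)$-DP generator $\mathcal A$, almost surely over $\mathcal D$, $\mathrm{GenErr}(\mathcal A,\mathcal D,n_d)\to1$ as $d\to\infty$.*

*Proof.* **The tree.** We build a finitely branching tree whose root is at level 1. Put $n_0=1$. Once the $M_d$ nodes of level $d$ are known, set
$$K_d=2^dM_d,\qquad w_d=\frac{2^{-d-2}}{M_d\,n_{d-1}},$$
and choose $n_d>n_{d-1}$ as described below. Each node of level $d$ receives a $(K_d,w_d,n_d)$-gadget on fresh strings, and one child for each cover of that gadget. The universe consists of all gadget strings and one extra string $\star$.

**The languages.** Assign a hole set $H_v$ to every node $v$. Call the root *active*, and call the child $G$ of an active node $v$ active if $H_v\subseteq G$. The associated language $L$ consists of $\star$ and the non-hole strings of all active nodes. Every active node has an active child, so $L$ meets every level. Let $\mathcal C$ be the collection of all these languages. It is uncountable, since each level offers more than one choice.

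The associated distribution $\mathcal D$ gives total mass $w_d$ to each block of each active node at level $d$, spread uniformly over its non-hole strings. Level $d$ then has mass at most $2^{-d-1}/n_{d-1}$. The remaining mass, which is at least $1/2$, goes to $\star$. Thus $\operatorname{supp}(\mathcal D)=L$. To obtain the random distribution, choose all hole sets independently and uniformly.

**The sample sizes.** Choose $n_d$ so that:

1. inequality (1) and Lemma 5.2 hold for $(K_d,w_d,n_d)$;
2. the bound in Lemma 5.2(b) with parameters $(\varepsilon_{n_d},\delta_{n_d})$ is at most $1/K_d$;
3. with probability at least $1-2^{-d}$, a sample of size $n_d$ contains $\star$ and every string of $L$ at levels less than $d$.

Conditions 1 and 3 hold for all large $n_d$. For condition 3, note that the finitely many strings concerned have masses bounded below by a number that is already fixed. Condition 2 holds for infinitely many $n_d$, because $\liminf\pi_n=0$.

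**Part (a).** Let $S$ come from any distribution with support $L\in\mathcal C$. Take a deepest node $v$ whose gadget meets $S$, and let $d$ be its level. (If there is none, return $\star$.) The node $v$ is active.

If a block $B_b$ of $v$ has more than $g_b$ unseen strings, return one of them uniformly at random. It is a hole with probability at most $r_b/g_b=1/K_d\le2^{-d}$.

Otherwise, choose a cover $G$ that contains all unseen strings of the gadget. Then $H_v\subseteq G$, so the child $G$ is active. Return a uniform string from the first block of that child. This string is unseen, by the choice of $v$. By (1), it is a hole with probability at most $1/K_{d+1}\le2^{-d}$.

Every level has positive mass, so $d\to\infty$ in probability as $n\to\infty$. The error therefore tends to 0.

**Part (b).** Fix $d$. Let $\mathcal D^{(d)}$ be obtained from $\mathcal D$ by moving the mass of all levels greater than $d$ to $\star$. This mass is at most $2^{-d}/n_d$. So drawing the $n_d$ records from $\mathcal D^{(d)}$ changes the probability of $\mathcal A(S)\in L\setminus S$ by at most $2^{-d}$. We draw $S$ in this way from now on.

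By condition 3, success with $\star$ or with a string at a level less than $d$ has probability at most $2^{-d}$.

Every other string lies in the subtree of a unique node $v$ of level $d$. Fix $v$, and condition on all hole sets except $H_v$. If $v$ is inactive, its subtree contains no string of $L$. If $v$ is active, then $(H_v,S)$ follows the gadget experiment, and there are two ways to succeed in the subtree.

- The output lies in the gadget of $v$. By Lemma 5.2(a), success of this kind has probability at most $2/K_d$.
- The output lies in the subtree of a child $G$ of $v$. It belongs to $L$ only if $H_v\subseteq G$. Reading $G$ from the output, with a default cover for all other outputs, is post-processing. By Lemma 5.2(b), success of this kind has probability at most $1/K_d$.

Summing over the $M_d$ nodes gives
$$\mathbb E_{\mathcal D}\big[1-\mathrm{GenErr}(\mathcal A,\mathcal D,n_d)\big]\le2\cdot2^{-d}+3M_d/K_d=5\cdot2^{-d}.$$
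These bounds are summable, so the success probabilities tend to 0 almost surely. □

**Remark 5.4** (Filtering the Output Does Not Help)**.** Suppose a DP mechanism releases an infinite sequence of strings, such as draws from a privately trained model. A curator who sees $S$ then returns the first entry outside $S$. Theorem 5.3(b) still holds. Privacy was used only for outputs at levels greater than $d$. Under $\mathcal D^{(d)}$ no such string is in $S$. So if the curator returns one, it is the first such entry of the sequence, and that entry is a post-processing of the release.

*Proof of Theorem 1.1.* Part (a) is Theorem 5.3. For (b), choose $c\in(0,1)$ with $\pi_n\ge2c$ for all large $n$. When $e^{\varepsilon_n}\ge cn\log n$, use Theorem 4.2. At the other large $n$ we have $\delta_n\ge c$, and we use Theorem 4.5 with $\delta=c$ and a sufficiently small $\beta$. Part (c) follows from Theorem 4.2 and part (a). □

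## 6 Conclusion

The mild price of privacy found by Li et al. [2026a] depends on the structure of the collection. Over all collections with a consistent generator, the worst-case infimum of the private asymptotic error is either 0 or 1. It is 0 exactly when $\delta_n+e^{\varepsilon_n}/(n\log n)$ stays bounded away from zero. Such parameters give very weak protection, so any general guarantee at standard privacy levels needs an assumption beyond non-private consistency.

## Appendix

Appendix A collects standard tools and proves Lemma 4.1. Appendix B proves the two upper bounds. Appendix C states limitations.

## A Useful Lemmas

We use two concentration inequalities [Wainwright, 2019, Chapter 2].

- **McDiarmid.** If $f$ is a function of $n$ independent variables, and changing one variable changes $f$ by at most $b$, then $\Pr[|f-\mathbb Ef|\ge s]\le2e^{-2s^2/(nb^2)}$.
- **Azuma.** A sum of $\ell$ martingale differences in $[-1,1]$ is at least $s>0$ with probability at most $e^{-s^2/(2\ell)}$.

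For a distribution $\mathcal D$, let $m\kappa_m$ be the expected number of distinct strings in $m$ draws. Then
$$\kappa_m=\sum_x\mathcal D(x)\cdot\frac1m\sum_{i=0}^{m-1}(1-\mathcal D(x))^i.$$
So $\kappa_m$ is nonincreasing, and it tends to 0 by dominated convergence.

*Proof of Lemma 4.1.* Let $\omega_i=c_02^{-i^2}$ for $i\ge1$, where $c_0\in(1,2)$ makes the sum equal to 1. Put $m_k=2^{k^2+k}$, and draw indices $I_1,\dots,I_{m_k}$ independently from $\omega$. Let $\mathcal E_k$ be the event that the set of drawn indices is exactly $\{1,\dots,k\}$. It has positive probability, and
$$\Pr[\mathcal E_k^c]\le m_k\sum_{i>k}\omega_i+ke^{-m_k\omega_k}\le2^{1-k}+ke^{-2^k}\to0.$$

For $\sigma=(y_1,\dots,y_k)$, let $\nu^0_\sigma$ be the law of $\mathcal A(y_{I_1},\dots,y_{I_{m_k}})$ given $\mathcal E_k$. This law depends only on $\sigma$. Choose a finite set of $\nu_\sigma^0$-mass at least $1-1/k$. Move all mass outside that set, and all mass on $\sigma$, to the first string outside $\sigma$. Call the result $\nu_\sigma$. For the empty list, use the point mass at $u_1$.

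If $y_1,y_2,\dots$ enumerates $L$, then $\mathcal D(y_i):=\omega_i$ defines a distribution with support $L$, and
$$\nu_{(y_1,\dots,y_k)}(\mathcal U\setminus L)\le\frac{\mathrm{GenErr}(\mathcal A,\mathcal D,m_k)}{\Pr[\mathcal E_k]}+\frac1k.$$
Taking the limit superior proves the lemma. □

## B Proofs for Section 4 (Upper Bounds for DP Generation)

### B.1 Proof of Theorem 4.2 (Pure DP Generation)

We always have $n^{-1/16}\le\rho\le1$. Hence, for large $n$ and uniformly in $\rho$,
$$p\le1,\qquad \gamma n\ge\frac{n^{15/16}}{\log n},\qquad \frac n2\le(1-3\gamma)n\le J^2\le n. \tag{4}$$

#### B.1.1 Privacy Analysis

Let $S$ and $S'$ differ at position $i$. If $i\le h$, this entry is used only through $N+\mathrm{Lap}(1)$. The likelihood ratio is then at most $e$, which is at most $cn\log n$ for large $n$.

Let $i>h$. Condition on $\hat\kappa$, on $\Gamma$, and on the stamps of all other entries. Their joint law is the same under $S$ and $S'$. If step 3 returns $u_1$, the outputs agree, so assume it does not.

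The *transcript* of the scan is its sequence of queries and acceptance decisions. The output is a post-processing of the transcript. Let $Q_S$ be the law of the transcript, and let $Q_\perp$ be its law when entry $i$ is deleted. The stamp of entry $i$ exceeds $J^2$ with probability $1-J^2/\Gamma\ge\gamma$, so $Q_S\ge\gamma Q_\perp$.

Now fix that stamp. The probability of a transcript is a product over its steps. A factor differs from the corresponding factor for $Q_\perp$ only at a query $q_t=x_i$ that belongs to $Y_j$ solely because of entry $i$. Such a query is accepted with probability 1 instead of $p$. An accepted string is never queried again, so a transcript of positive probability contains at most one such step. Thus $Q_S\le Q_\perp/p$.

The same bounds hold for $S'$, with the same $Q_\perp$. Therefore $Q_S\le Q_{S'}/(\gamma p)=cn\log n\cdot Q_{S'}$.

#### B.1.2 Utility Analysis

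Fix $\mathcal D$ with support $L\in\mathcal C$, and put $\beta=\mathrm{Err}(\mathcal A,\mathcal C)$. Let $t_j$ and $s_j$ be the values of $t$ and $|\sigma|+j$ at the end of round $j$, with $t_0=s_0=0$. Let $\ell_j=t_j-t_{j-1}$ be the length of round $j$.

**Lemma B.1** (Round Lengths)**.** *We have $j\sqrt{s_j}\le t_j<j\sqrt{s_j}+1$. For $j\ge2$,*
$$\ell_j\ge\max\Big\{\frac{j(s_j-s_{j-1})}{2\sqrt{s_j}},\ \sqrt{j-1}-1\Big\}.$$

*Proof.* The lower bound on $t_j$ is the stopping rule. If round $j$ has at least two steps, the rule failed at step $t_j-1$, which gives the upper bound. If it has one step, induction gives
$$t_j-1=t_{j-1}<(j-1)\sqrt{s_{j-1}}+1\le j\sqrt{s_j}.$$
It follows that
$$\ell_j\ge j\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big)+\big(\sqrt{s_{j-1}}-1\big).$$
For $j\ge2$ both terms are nonnegative, since $s_j\ge s_{j-1}\ge j-1$. Each term gives one of the two bounds. □

Take a unit-rate Poisson process on $[0,\infty)$ whose points carry independent strings from $\mathcal D$. The *ideal run* is the scan of this process with $p=0$, continued through all rounds. Let $\psi(J)$ be the probability that a uniformly random query of round $J$ lies outside $L\setminus Y_J$. Note that
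$$\mathbb E|Y_J|=\sum_x\big(1-e^{-J^2\mathcal D(x)}\big)\le m\kappa_m\quad\text{for every integer }m\ge J^2. \tag{5}$$

**Lemma B.2** (The Ideal Run)**.** $\limsup_{J\to\infty}\psi(J)\le\beta$.

*Proof.* A query of round $J$ lies in $Y_J$ exactly when it is accepted. The accepted steps and the first step together number at most $s_J-s_{J-1}$. By Lemma B.1, they form at most a $2\sqrt{s_J}/J$ fraction of the round. Since $s_J\le|Y_J|+J$, Jensen's inequality and (5) bound the expectation of this fraction by $2\sqrt{\kappa_{J^2}+1/J}$, which tends to 0.

It remains to count the later steps of the round with $q_t\notin L$. Only strings of $L$ are accepted. Almost surely, each $u_i\in L$ lies in $Y_j$ for all large $j$. It is then in the list by the next round with $a(j)=i$. So the list grows into an enumeration of $L$.

Let $e_t=\nu_\sigma(\mathcal U\setminus L)$ for the list $\sigma$ held just before step $t$. By Lemma 4.1, $\limsup_te_t\le\beta$ almost surely.

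Put $\xi_t=0$ at the first step of each round, and $\xi_t=\mathbf 1\{q_t\notin L\}-e_t$ otherwise. Given the Poisson process, these are martingale differences in $[-1,1]$, and $t_{J-1}$ is a stopping time. Azuma's inequality and a union bound over the possible round lengths give
$$\Pr\Big[\sum_{t=t_{J-1}+1}^{t_J}\xi_t\ge\ell_J^{2/3}\Big]\le\sum_{\ell\ge\sqrt{J-1}-1}e^{-\ell^{1/3}/2}\to0.$$
So, with probability tending to 1, the steps in question form at most a fraction $\sup_{t\ge J}e_t+\ell_J^{-1/3}$ of the round. Since $\ell_J\ge\sqrt{J-1}-1$, bounded convergence completes the proof. □

#### B.1.3 Putting Things Together

By McDiarmid's inequality and the Laplace tail bound, the event
$$\mathcal E=\{\kappa_h\le\hat\kappa\le\kappa_h+2h^{-1/4}\}$$
has probability tending to 1. In particular, $\mathbb E\rho\to0$.

Given the time of the $(n-h+1)$-th point of a Poisson process, the earlier points are distributed as $n-h$ independent uniform points before that time. We may therefore generate $\Gamma$ and the stamped entries from the marked Poisson process above, independently of step 1 of Algorithm 2. Let $\hat x$ be the output of $\mathrm{Scan}(J,0)$ on this process. Couple it with $\mathrm{Scan}(J,p)$ so that the two agree until a coin shows heads.

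Call a string *light* if its mass is less than $\theta:=4\log n/n$. Algorithm 2 returns $\hat x$, and succeeds, unless one of the following events occurs.

1. **The ideal run fails:** $\hat x\notin L\setminus Y_J$. The variable $J$ is independent of the ideal run, and $J^2\ge n/2$. So this has probability $\mathbb E\psi(J)\le\beta+o(1)$.

2. **The time horizon deviates:** $|\Gamma-n|>\gamma n$. This has probability $o(1)$, by Chebyshev's inequality and (4). Otherwise $(1-\gamma)\Gamma\ge(1-2\gamma)n\ge J^2$. Then step 3 does not stop the algorithm, and both scans use the same sets $Y_1,\dots,Y_J$.

3. **One of the first $t_J$ coins shows heads,** where $t_J$ refers to the ideal run. On $\mathcal E$, both $\kappa_n$ and $n^{-1/2}$ are at most $\hat\kappa=\rho^4$. Lemma B.1 and (5) then give
$$\mathbb E[t_J\mid\hat\kappa]\le1+\sqrt n\sqrt{n\kappa_n+\sqrt n}\le2n\rho^2.$$
Given $\hat\kappa$, the coins are independent of the ideal run. So the probability is at most $\Pr[\mathcal E^c]+2\,\mathbb E\rho/c=o(1)$.

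4. **Some string that is not light is missing from $Y_J$.** There are at most $n$ strings that are not light, so the probability is at most $ne^{-n\theta/2}=1/n$.

5. **The string $\hat x$ is light and occurs at a time in $(J^2,(1+\gamma)n]$.** This interval has length at most $4\gamma n$. Given $\hat\kappa$, its points are independent of $\hat x$. So the probability is at most $\mathbb E[4\gamma n\theta]=16\,\mathbb E\rho=o(1)$.

6. **The string $\hat x$ is light and equals $x_i$ for some $i\le h$.** The string $\hat x$ is a 1-DP function of $(x_1,\dots,x_h)$. Let $\hat x^{(i)}$ be computed with $x_i$ replaced by $u_1$, so that it is independent of $x_i$. Then
$$\Pr[\hat x=x_i,\ x_i\text{ light}]\le e\Pr[\hat x^{(i)}=x_i,\ x_i\text{ light}]\le e\theta.$$
The total probability is at most $eh\theta=o(1)$.

Hence $\mathrm{GenErr}(\mathcal A_c^{\rm pure},\mathcal D,n)\le\beta+o(1)$. □

### B.2 Proof of Theorem 4.5 (Approximate DP Generation)

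#### B.2.1 Privacy Analysis

Let $S$ and $S'$ differ at position $i$, and use the same random positions in both runs. Except with probability $\delta/3$, position $i$ is not chosen. Then $P$ and $\sigma$ agree, and only step 4 reads the sample again.

In step 4, use the same filter set $R$ in both runs. As sets, $S$ and $S'$ differ in at most two strings, and neither lies in $P$. So $S\cap R=S'\cap R$ except with probability $2\delta/3$, and then the outputs can be coupled to agree. The total variation distance is at most $\delta$.

#### B.2.2 Utility Analysis

We may assume $\alpha<1$, since the error bound is otherwise trivial.

*Proof of Lemma 4.4.* We follow Li et al. [2026b]. Arrange all lists in a fixed sequence. For $P\subseteq\mathcal U$, call a list $\tau$ *$P$-bad* if $\tau\subseteq P$ and $\nu_\tau(P)<1-\beta$.

The *$P$-search* starts from the empty list. At stage $k$, it first appends $u_k$ if this string is in $P$ and is not yet listed. It then moves to the first $P$-bad extension of the current list, if one exists. For finite $P$, let $\sigma(P)$ be the list after $|P|$ stages.

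Consider the $L$-search for $L\in\mathcal C$. If it found a bad extension at every stage, it would build an enumeration of $L$ with arbitrarily long $L$-bad prefixes. This contradicts Lemma 4.1, because $\mathrm{Err}(\mathcal A,\mathcal C)<\beta$. So at some stage $k_0$ the current list $\sigma^\star$ has no $L$-bad extension. This means that $L$ is $\beta$-closed at $\sigma^\star$.

A list $\tau$ is $P$-bad exactly when it is $L$-bad, provided that
$$L\cap(\tau\cup\operatorname{supp}\nu_\tau)\subseteq P\subseteq L.$$
The choices that lead to $\sigma^\star$ depend on finitely many membership tests and on the status of finitely many lists. So there is a finite $F\subseteq L$ with $|F|\ge k_0$ such that the $P$-search also reaches $\sigma^\star$ whenever $F\subseteq P\subseteq L$. From then on, the search only extends its list. □

**Lemma B.3** (Free or Filtered)**.** *Suppose $L$ is $\beta$-closed at $\sigma$ and $\sigma$ is not free. Then there is a finite set $E$ such that $(\sigma,P)$ has a filter for every finite $P\supseteq L\cap E$.*

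*Proof.* Let $\mathcal R$ be the family of sets that are $\beta$-closed at $\sigma$. Each $\nu_\tau$ has finite support, so non-membership in $\mathcal R$ is witnessed by finitely many coordinates. Hence $\mathcal R$ is a compact subset of $\{0,1\}^{\mathcal U}$.

Let $E$ witness that $\sigma$ is not free. For a nonempty finite $X\subseteq\mathcal U\setminus E$, consider the finite zero-sum game in which the maximizer picks $x\in X$, the minimizer picks a trace $R\cap X$ with $R\in\mathcal R$, and the payoff is $\mathbf 1\{x\in R\}$. Its value is at most $1-\alpha$. By the minimax theorem, some distribution on $\mathcal R$ includes each $x\in X$ with probability at most $1-\alpha$.

Let $X$ increase to $\mathcal U\setminus E$, and pass to a weakly convergent subsequence. The sets $\{R:x\in R\}$ are both open and closed. So the limit $\Pi$ is a distribution on $\mathcal R$ with $\Pi(x\in R)\le1-\alpha$ for every $x\notin E$.

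Put $k=\lfloor1/(2\beta)\rfloor-1$, which is at least $1/(4\beta)$ because $\beta\le1/8$. Draw $R_1,\dots,R_k$ independently from $\Pi$, and let
$$R=L\cap R_1\cap\dots\cap R_k.$$
By a union bound, $R$ is $(k+1)\beta$-closed at $\sigma$, and $(k+1)\beta\le1/2$.

Let $x\notin P$. If $x\in E$, then $x\notin L$, so $x\notin R$. Otherwise $\Pr[x\in R]\le e^{-\alpha k}\le\delta/3$. □

#### B.2.3 Putting Things Together

Fix $\mathcal D$ with support $L\in\mathcal C$, and take $\sigma^\star$ and $F$ from Lemma 4.4. If $\sigma^\star$ is free, put $E=\varnothing$. Otherwise take $E$ from Lemma B.3.

With probability tending to 1, the set $P$ contains the finite set $F\cup(L\cap E)$. Then $\sigma^\star$ is an eligible prefix in step 2. The chosen list $\sigma$ therefore extends $\sigma^\star$ inside $L$, so $L$ is $\beta$-closed at $\sigma$.

If $\sigma$ is free, the output lies in $L$ with probability at least $1-\alpha$. No string has probability more than $n^{-2}$, so the output lies in $S$ with probability at most $1/n$.

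Otherwise, $\tau$ extends $\sigma$ inside $L\cap R$, and its set of entries is $S\cap R$. The output lies in $R\setminus\tau$, so it is not in $S$. Also $\nu_\tau(R)\ge1/2$ and $\nu_\tau(\mathcal U\setminus L)\le\beta$. The output therefore lies outside $L$ with probability at most $2\beta\le\alpha$.

In both cases the error is at most $\alpha+o(1)$. □

## C Limitations and Future Work

The hard collection is uncountable and has infinite witness index, so it does not conflict with the theorems of Li et al. [2026a]. We claim no convergence rate for its non-private generator. Our generation results concern realizable distributions and replacement neighbors, and the reductions make no claim of computational efficiency.

For constant $\delta$, Theorem 4.5 reaches every positive asymptotic error with a generator that depends on the target error. We do not know whether one consistent $(0,\delta)$-DP generator always exists, or whether the factor $\log(3/\delta)$ is necessary.
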